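# Two-Stage UCB Analyzed Using a Single Confidence Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Kao, Subramanian and Wei: their two-stage Upper Confidence Bound (UCB) algorithm has regret $O(\sqrt{KLT\log(LT/\delta)})$ on a $K\times L$ hierarchical bandit. The algorithm is unchanged. The proof applies a one-sided Hoeffding bound to the best pair of actions and then applies one deterministic lemma twice. It needs no martingale inequality, no summation of bonuses over time, and no estimate for any other pair. The gap-dependent bound follows from the same lemma. We also derive directly the optimal policy for the matching problem that motivated the algorithm, and extend the regret argument to hierarchies of any depth.

**Keywords:** Multi-agent reinforcement learning, Hierarchical bandit, Upper confidence bound, Pathwise regret analysis.

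## 1. Introduction

Cooperating agents often have to learn without seeing each other's actions. The rewards that one agent observes then drift as its partner learns, even when the environment is fixed. A basic example has a leader who chooses a row of an unknown reward matrix and a follower who chooses a column, unseen by the leader. Kao, Subramanian and Wei (n.d.), henceforth KSW, reached this model from a matching problem with costly communication. They showed that both agents can run UCB (Auer et al., 2002) with near-optimal regret if the leader's bonus is enlarged.

The proof in KSW first bounds the follower's regret in every row. It then controls the leader's empirical means by Azuma's inequality and sums the bonuses over time. The shortest proof we know for this model is that of Kao et al. (2022). It allows a general follower whose regret guarantee is assumed, so an analysis of UCB must be added to recover the original theorem. It also retains the martingale bounds and the summation. Related algorithms appear in tree search (Coquelin and Munos, 2007) and in combining bandit algorithms (Cutkosky et al., 2020). Those analyses also use martingale concentration to pass between observed and expected rewards.

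The closest earlier argument to ours is the regret balancing analysis of Abbasi-Yadkori et al. (2020, Theorem 2.1). They assume a bound on the *realized* regret of the best base learner and examine every learner at its last play. That idea is theirs. Their selection rule differs from UCB: it plays the learner with the least estimated regret, and yields the number of learners times the largest individual bound. We observe that under the UCB rule the last-play argument bounds each arm in terms of its own number of plays. These bounds add up to an inequality of the same form as the hypothesis, so one lemma analyzes both agents.

**Main Contributions:** We prove the main regret theorem of KSW (their Theorem 9) for their exact algorithm, with an explicit constant (Theorem 2). We also prove their gap-dependent bound (their Theorem 10), in the sharper form given by Kao et al. (2022) (Theorem 3). This second bound concerns pseudo-regret, which is the quantity that KSW's proof treats. Their printed statement uses realized regret, and we show that no algorithm satisfies it. Finally, we recover their optimal policy (their Theorems 5 and 8) without dynamic programming (Theorem 1). The only concentration result we use is Hoeffding's inequality.

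## 2. Problem Formulation

There are two models, each with two agents, A1 and A2.

**The Matching Problem:** The state is $S_t\in\{+1,-1\}$. At step $t$, A1 sees $S_t$. A2 sees $O_t\in\{+1,-1\}$, an independently corrupted copy that is correct with probability $\beta$. A1 chooses $U_t\in\{0,1\}$, and both agents see $Z_t=U_tS_t$. They then simultaneously choose $A^1_t,A^2_t\in\{+1,-1\}$ and see $Y_t=\mathbf 1\{A_t^1=A_t^2=S_t\}$.

Set $\bar S_1=+1$ and $\bar S_t=(-1)^{Y_{t-1}+1}S_{t-1}$. Given the past, $S_t=\bar S_t$ with probability $1-\epsilon$. The agents have perfect recall and maximize $\mathbb E\sum_{t\ge1}\lambda^t(Y_t-cU_t)$, where $c\in[0,1)$ and $\lambda\in(0,1)$.

**The Two-Stage Hierarchical Bandit:** In round $t\in[T]$, A1 picks a row $k_t\in[K]$. A2 sees $k_t$ and picks a column $l_t\in[L]$, which A1 does not see. Both receive a fresh reward $R_t\in[0,1]$ from a fixed distribution with unknown mean $\mu_{k_t,l_t}$. KSW take these distributions to be Bernoulli. Label the actions so that $\mu_{k,1}=\max_l\mu_{k,l}$ and $\mu^*:=\mu_{1,1}=\max_k\mu_{k,1}$, and define

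$$\Delta_k=\mu^*-\mu_{k,1},\qquad \Delta_{k,l}=\mu_{k,1}-\mu_{k,l}.$$

As usual, we draw in advance an i.i.d. sequence $X^{k,l}_1,X^{k,l}_2,\dots$ for each pair, and let its $i$-th play return $X_i^{k,l}$.

**Solution Approach:** For the matching problem, we bound the reward of one step conditionally on the entire past. For the bandit, we read the statement "this index is at least $\mu^*$" as a bound on the regret already incurred. That reading is valid however the rewards were generated, so the drift seen by A1 never has to be estimated. Sections 3 and 4 can be read independently.

## 3. Stochastic Control Viewpoint: An Optimal Policy from a One-Step Bound

Let $q=\min\{\epsilon,1-\epsilon\}$ and $p=\min\{q,\beta,1-\beta\}$. If A1 always plays $A_t^1=S_t$, then $\bar S_t=A^2_{t-1}$ for $t\ge2$, so both agents know $\bar S_t$. They can therefore complete their policy in either of two ways.

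- *Signal:* A1 communicates exactly when $S_t$ takes its less likely value given $\bar S_t$ (say $-\bar S_t$ if $\epsilon=1/2$). A2 infers $S_t$ and plays it.
- *Silent:* A1 never communicates. A2 plays a most probable state given $(\bar S_t,O_t)$.

**Theorem 1** *Signal is optimal if $cq\le p$, and Silent is optimal if $p\le cq$. Under every optimal strategy, $A^1_t=S_t$ almost surely for all $t$.*

**Proof** Whatever the past, a step earns at most $1-\min\{cq,p\}$ in expectation, and strictly less if A1 may mismatch. The better of the two policies attains this bound at every step. See Appendix A. ■

The four parameter regimes in equation (16) of KSW correspond to $p=1-\beta,\ \epsilon,\ 1-\epsilon,\ \beta$, and their (18) is the Silent rule. Their printed (15) and (17) attach the message to the more likely state. We follow their proof, which attaches it to the less likely one.

## 4. The Reinforcement Learning Solution: One Lemma Applied Twice

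Fix $\delta\in(0,1)$ and write $\iota=\log(LT/\delta)$. The algorithm presupposes $T\ge KL$. We may also take $T\ge2$, so that $1\le2\sqrt\iota$. (If $T=1$, then $K=L=1$, Theorem 2 follows from (4) below, and Theorem 3 reads $0\le0$.)

At any moment, let $n_k$ and $\hat\mu_k$ be the number of plays and the average reward of row $k$. Define $n_{k,l}$ and $\hat\mu_{k,l}$ likewise for the pair $(k,l)$.

> **Algorithm 1** Two-stage UCB (KSW)
>
> Play every pair once. In each later round, with ties broken arbitrarily:
>
> - A1 picks $k_t$ maximizing $\hat\mu_k+11\sqrt{L\iota/n_k}$.
> - A2 picks $l_t$ maximizing $\hat\mu_{k_t,l}+2\sqrt{\iota/n_{k_t,l}}$.

**Theorem 2** *With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\sum_{t=1}^T(\mu^*-R_t)\le13\sqrt{KLT\iota}.$$

**Theorem 3** *With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\sum_{t=1}^T(\mu^*-\mu_{k_t,l_t})\le\sum_{k:\Delta_k>0}\frac{225L\iota}{\Delta_k}+\sum_{k:\Delta_k=0}\ \sum_{l:\Delta_{k,l}>0}\frac{36\iota}{\Delta_{k,l}}.$$

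### 4.1. A Deterministic Lemma

An *arm* below will be either a row or a pair. Its *shortfall* $D_a$ is the sum of $\mu^*-R_t$ over its $n_a$ plays so far. For $n_a\ge1$ we have $D_a=n_a(\mu^*-\hat\mu_a)$, and hence

$$\hat\mu_a+\frac b{\sqrt{n_a}}\ge\mu^*\quad\Longleftrightarrow\quad D_a\le b\sqrt{n_a}.\tag{1}$$

**Lemma 4** *Let $b\ge0$. A learner first plays each of $M$ arms $m\ge1$ times, and afterwards always plays an arm maximizing the index $\hat\mu_a+b/\sqrt{n_a}$. The rewards are arbitrary numbers in $[0,1]$. Suppose that some arm $a^*$ satisfies $D_{a^*}\le b\sqrt{n_{a^*}}$ at all times. Then at all times*

$$D_a\le(b+\sqrt m)\sqrt{n_a}\quad\text{for every arm }a,\tag{2}$$

*and, with $n=\sum_an_a$,*

$$\sum_aD_a\le(b+\sqrt m)\sqrt{Mn}.\tag{3}$$

**Proof** If $n_a\le m$, then $D_a\le n_a\le\sqrt{mn_a}$. Otherwise, consider the moment just before the latest play of $a$. Its index was at least that of $a^*$, which was at least $\mu^*$ by (1). By (1) again, the shortfall of $a$ was then at most $b\sqrt{n_a-1}$. The latest play added at most $1\le\sqrt{mn_a}$. This proves (2), and the Cauchy–Schwarz inequality gives (3). ■

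### 4.2. Proof of Theorem 2

Hoeffding's inequality (Hoeffding, 1963) states that a sum of $n$ independent $[0,1]$-valued variables falls more than $x>0$ below its mean with probability at most $e^{-2x^2/n}$. The same bound holds above the mean. Thus, except with probability $Te^{-8\iota}\le\delta$,

$$\sum_{i=1}^n(\mu^*-X_i^{1,1})\le2\sqrt{\iota n}\quad\text{for all }n\le T.\tag{4}$$

Assume (4). It gives $D_{1,1}\le2\sqrt{\iota n_{1,1}}$ at all times.

*The follower.* Apply Lemma 4 to A2 on the rounds with $k_t=1$, taking $M=L$, $m=1$ and $b=2\sqrt\iota$. By (3), the shortfall of row 1 always satisfies

$$D_1\le(2\sqrt\iota+1)\sqrt{Ln_1}\le4\sqrt{L\iota n_1}.$$

*The leader.* Row 1 can therefore serve as $a^*$ when we apply Lemma 4 to A1, taking $M=K$, $m=L$ and $b=11\sqrt{L\iota}$. By (3),

$$\sum_{t=1}^T(\mu^*-R_t)\le\big(11\sqrt{L\iota}+\sqrt L\big)\sqrt{KT}\le13\sqrt{KLT\iota}.\qquad\blacksquare$$

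### 4.3. Proof of Theorem 3

Except with probability $2KLTe^{-8\iota}\le2T^2(\delta/T)^8\le\delta$, we have

$$\Big|\sum_{i=1}^n(X_i^{k,l}-\mu_{k,l})\Big|\le2\sqrt{\iota n}\quad\text{for all }k,\ l\text{ and }n\le T.$$

Assume this event, which implies (4). At the end of round $T$, put $G_{k,l}=(\mu^*-\mu_{k,l})n_{k,l}$ and $G_k=\sum_lG_{k,l}$. We must bound $\sum_kG_k$, and we know that

$$G_{k,l}\le D_{k,l}+2\sqrt{\iota n_{k,l}}.\tag{5}$$

*Rows with $\Delta_k>0$.* In the leader's step, (2) gives $D_k\le13\sqrt{L\iota n_k}$. Summing (5) over $l$ and using Cauchy–Schwarz gives $G_k\le15\sqrt{L\iota n_k}$. Since $n_k\le G_k/\Delta_k$, squaring yields $G_k\le225L\iota/\Delta_k$.

*Rows with $\Delta_k=0$.* The pair $(k,1)$ also satisfies (4), so the follower's step applies to row $k$. By (2) and (5), $G_{k,l}\le6\sqrt{\iota n_{k,l}}$. Here $G_{k,l}=\Delta_{k,l}n_{k,l}$. Thus $G_{k,l}$ vanishes if $\Delta_{k,l}=0$ and is at most $36\iota/\Delta_{k,l}$ otherwise.

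Adding these bounds proves the theorem. ■

**Remark 5** *The left side of Theorem 3 cannot be replaced by the realized regret, whatever the algorithm and the constants. See Appendix B.1.*

## 5. Model Generalizations

### 5.1. Generalization to Arbitrary Rewards on the Other Pairs

The proof of Theorem 2 uses randomness only in (4). Its bound against $\mu_{1,1}$ therefore holds even if an adaptive adversary chooses the rewards of all the other pairs in $[0,1]$. It also holds if, after initialization, A2 acts arbitrarily outside row 1.

### 5.2. Generalization to More Than Two Stages

Place an agent at each internal node of a finite rooted tree. In each round, the agents choose successive children from the root down to a leaf. Each leaf yields i.i.d. rewards in $[0,1]$, and $\mu^*$ is the largest leaf mean.

Let $N_v$ count the leaves in the subtree of $v$, let $H_v$ count the proper descendants of $v$, and put $\eta=\frac12\log(T/\delta)$. Each agent first tries every child once. Afterwards it picks a child $w$ maximizing

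$$\hat\mu_w+\sqrt{N_w\eta/n_w}+H_w/n_w,$$

where $n_w$ and $\hat\mu_w$ refer to the rounds that passed through $w$. No agent needs to see the choices made below it.

**Proposition 6** *With probability at least $1-\delta$,*

$$\sum_{t=1}^T(\mu^*-R_t)\le\sqrt{N_{\rm root}T\eta}+H_{\rm root}.$$

**Proof** Repeat the argument of Lemma 4 along the path from a best leaf to the root. See Appendix B.2. ■

For a complete binary tree of depth $d$, the leading term grows as $2^{d/2}$. Coquelin and Munos (2007, Theorem 1) use a bonus of the same shape and obtain a factor of order $(1+\sqrt2)^d$, although their bound is for pseudo-regret and needs no known horizon.

## 6. Conclusions

The regret theorem for two-stage UCB rests on one confidence bound. If the best pair is never far behind its mean, the follower's rule keeps its row from falling far behind, and the leader's rule then does the same for the whole system. Both implications are deterministic. We do not know whether a similar argument applies to hierarchical Markov decision processes, where there is no single benchmark $\mu^*$ common to all decisions.

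## References

Y. Abbasi-Yadkori, A. Pacchiano, and M. Phan. Regret balancing for bandit and RL model selection. arXiv:2006.05491, 2020.

P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47(2–3):235–256, 2002.

P.-A. Coquelin and R. Munos. Bandit algorithms for tree search. arXiv:cs/0703062, 2007.

A. Cutkosky, A. Das, and M. Purohit. Upper confidence bounds for combining stochastic bandits. arXiv:2012.13115, 2020.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

H. Kao, V. Subramanian, and C.-Y. Wei. Communication enabled multi-agent cooperative reinforcement learning using the common information approach. Manuscript, n.d.

H. Kao, C.-Y. Wei, and V. Subramanian. Decentralized cooperative reinforcement learning with hierarchical information structure. In *Algorithmic Learning Theory (ALT)*, 2022. arXiv:2111.00781.

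## Appendix A. Proof of Theorem 1

Signal always achieves a match and communicates with probability $q$, so it earns $1-cq$ per step in expectation. Given $\bar S_t$, there are four maps from $O_t$ to a guess: $O_t$, $-O_t$, $\bar S_t$ and $-\bar S_t$. Their error probabilities are $1-\beta$, $\beta$, $\epsilon$ and $1-\epsilon$. Silent uses a best one, so it earns $1-p$. The better policy thus earns $\xi=1-\min\{cq,p\}$ at every step.

Now take any strategy and any step $t$. Condition on everything that happened before step $t$ and on any random seeds of the agents. Then $\bar S_t$ is fixed, $U_t$ and $A^1_t$ are functions of $S_t$, and $A^2_t$ is a function of $(O_t,Z_t)$. There are two cases.

- If A1 communicates for some value of $S_t$, the expected cost is at least $cq$. The expected reward is at most $1-cq$.
- Otherwise $Z_t=0$, so A2 uses one of the four maps above. The expected reward is at most $1-p$.

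The conditional expected reward is therefore at most $\xi$, and the better of the two policies is optimal. Since every weight $\lambda^t$ is positive, any optimal strategy must attain $\xi$ almost surely at every step.

Finally, suppose that under this conditioning A1 mismatches on a state of probability $r>0$. Since $r\ge q$ and $c<1$, we have $r>cr\ge cq$. The conditional expected reward is then at most $1-r<1-cq\le\xi$. Under an optimal strategy, such histories have probability zero. ■

## Appendix B. Proofs of the Supplementary Regret Results

### B.1. Proof of Remark 5

Take $K=L=2$ and $\delta=1/4$, with Bernoulli means $\mu_{1,1}=1/2$, $\mu_{1,2}=\mu_{2,1}=1/4$ and $\mu_{2,2}=0$. The right sides of our Theorem 3 and of KSW's Theorem 10 are both $O(\log T)$.

For any algorithm, we may generate the rewards as $R_t=\mathbf 1\{V_t<\mu_{k_t,l_t}\}$, with $V_t$ independent and uniform on $[0,1]$. Then

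$$\sum_{t=1}^T(\mu^*-R_t)\ge\frac T2-\sum_{t=1}^T\mathbf 1\{V_t<1/2\}.$$

By the central limit theorem, the right side exceeds $\sqrt T/4$ with probability tending to $\mathbb P(\mathcal N(0,1)>1/2)>0.3>\delta$. ■

### B.2. Proof of Proposition 6

Let $D_v$ be the sum of $\mu^*-R_t$ over the rounds that have passed through $v$. Call $v$ *good* if

$$D_v\le\sqrt{N_v\eta n_v}+H_v$$

at all times up to $T$. For $n_v\ge1$, this inequality says that the index of $v$ is at least $\mu^*$. By Hoeffding's inequality, a fixed best leaf is good except with probability $Te^{-2\eta}=\delta$.

Suppose that $v$ has a good child. Then every child $w$ of $v$ always satisfies

$$D_w\le\sqrt{N_w\eta n_w}+H_w+1.$$

This is immediate if $n_w\le1$. Otherwise, just before its latest visit, $w$ had an index at least that of the good child, hence at least $\mu^*$. That visit added at most $1$ to $D_w$.

Sum over the children, using $\sum_wN_w=N_v$, $\sum_wn_w=n_v$ and $\sum_w(H_w+1)=H_v$. Cauchy–Schwarz shows that $v$ is good. By induction along the path from the best leaf, the root is good, which is the claim. ■
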